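# Sharp Limits on Penalty Corrections for Censoring in Complete-Case Generative Adversarial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Some adversarial methods for survival outcomes, including the mediation method CGAN-ICMA-SO, show the discriminator only the uncensored records and handle the others through a penalty. We determine how much bias the best penalty can remove. We work at the population level, with a fixed covariate profile, unrestricted generator densities, and independent censoring whose probability during follow-up is at most $\gamma$. With the Jensen–Shannon discriminator, the minimax total variation bias has exact order $\gamma^2$, even if the penalty is an arbitrary function of the generator, the law of the censored records, and finitely many moments of the uncensored ones. Among smooth $f$-divergences satisfying a growth condition, only those that locally equal the Kullback–Leibler divergence permit zero bias. For penalties that count how many of $k$ generated times exceed the censoring time, the minimax bias is $\gamma\tan\{\pi/(2k+4)\}/(2k+4)+O(\gamma^2)$, uniformly in $k$. We also find the optimal order when such penalties have restricted range. Continuous losses, including the hinge loss, never improve on discarding the censored records in the worst case.

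*Key words and phrases:* Causal mediation analysis; Chebyshev polynomial; $f$-divergence; Lower bound; Right censoring.

## 1. Introduction

Natural direct and indirect effects are nested integrals, which a conditional generator can evaluate by sampling. Censoring complicates this plan, because a generator supplies draws but no likelihood. Chapfuwa et al. (2018) proposed training the discriminator on uncensored records and adding a hinge penalty when a draw falls before a censoring time. Huan, Song and Yuan (in press), henceforth HSY, use this design in the outcome layer of CGAN-ICMA-SO. They state an $L^1$ consistency theorem and ask for a convergence rate. However, the discriminator targets the event-time law among uncensored subjects, so the penalty must supply the whole correction. We ask how well any penalty can do so.

Existing results concern particular objectives. Dawid and Musio (2014) gave proper censored scores, which require the hazard function. Rindt et al. (2022) showed that several popular scores are improper. Jonkers et al. (2026) obtained proper sample-based scores that use the censoring law, and Pathak et al. (2026) bounded from above the bias of a pooled Kaplan–Meier completion. Zhou et al. (2022) and Kim et al. (2025) changed the design, by generating the censored record itself and by using self-consistency equations, respectively. To our knowledge, no lower bound covering all penalties has been given.

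Our first theorem provides one. For the usual Jensen–Shannon discriminator, no function of the generator and the censored records removes the bias, and the best attainable order is $\gamma^2$. No regularity is required of the penalty: it may evaluate densities or contain a second adversarial network. Our second theorem gives the exact first-order minimax bias for rank penalties using $k$ draws, together with a penalty attaining it. Our third theorem shows that its $k^{-2}$ decay requires exponentially large penalty values.

Several of our tools have precedents. The closed-loop argument for Theorem 1 is a quantitative use of cyclic monotonicity, as in mechanism design (Rochet, 1987). Kimpara et al. (2023) exploited the fact that losses using finitely many draws are polynomials in the generator's law. Polynomial approximation of logarithms, with error of order $k^{-2}$, appears in entropy estimation (Wu and Yang, 2016) and in reward estimation (Mohri et al., 2026). Markov inequalities under coefficient restrictions were studied by Borwein and Erdélyi (1997). Here we connect such approximation errors, from both sides, to the global minimizers of a possibly nonconvex censored objective.

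Section 2 formulates the problem, and Section 3 constructs the penalty. Section 4 states the results, Section 5 applies them to causal effects, and Section 6 discusses their scope. The proofs for Section 4 are in the Supplementary Material below.

## 2. Problem Formulation

### 2.1 Preliminary

Fix the covariates, treatment and mediator. Let the event time $Y\in[0,1]$ have law $P$, density $p$ and survival function $S$. Let the censoring time $C\in[0,\infty]$ have law $\nu$, and put $G(y)=\Pr(C\ge y)$. We observe $\widetilde Y=\min(Y,C)$ and $\delta=\mathbb I(Y\le C)$.

Under independent censoring, the censored records have subdistribution $F(dc)=S(c)\nu(dc)$, whose mass $r$ is the censoring rate. The uncensored records have law $P^*$, with density
$$p^*=Gp/(1-r).$$

A generator is any law $Q$ on $[0,1]$ with a density $q$. Write $S_Q$ for its survival function and $\mathrm{TV}(Q,P)=\|q-p\|_1/2$. An optimal discriminator of the type in Nowozin et al. (2016) yields
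$$D_f(Q,P^*)=\int f(q/p^*)\,dP^*.$$

### 2.2 General Assumptions

For $0<\gamma<1$, let $\mathcal M_\gamma$ consist of the models satisfying:

- **(I)** $p>0$ almost everywhere on $[0,1]$.
- **(II)** $C$ is independent of $Y$, $\Pr(C>0)>0$, and $\Pr(C<1\mid C>0)\le\gamma$.

Every such $P$ is identified, so any bias is caused by the objective. We always assume (F1) below, and assume (F2) only where stated.

- **(F1)** $f\in C^3(0,\infty)$, $f''>0$, $f(1)=f'(1)=0$ and $f''(1)=1$. We set $f(0)=f(0+)$.
- **(F2)** $f(0)<\infty$, and $h(u):=f(u)-uf'(u)$ is $O(u)$ as $u\to\infty$.

The normalization in (F1) only rescales the objective. The two main examples are
$$f_{\rm JS}(u)=2u\log u-2(1+u)\log\frac{1+u}{2},\qquad f_{\rm KL}(u)=u-1-\log u.$$
The first corresponds to the inferential discriminator of HSY. It satisfies (F2) and has $f'''(1)=-3/2$, as does the normalized squared Hellinger divergence.

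### 2.3 Problems

Let $J(Q)$ be a population objective with finite infimum in every model. Its *bias* in a model is
$$\lim_{\eta\downarrow0}\ \sup\{\mathrm{TV}(Q,P):J(Q)\le\inf J+\eta\}.\tag{2.1}$$
The *lower bias* has $\inf$ in place of $\sup$. All our lower bounds hold for the lower bias. They therefore apply asymptotically to every estimator whose excess population objective tends to zero, however ties are broken.

The *minimax bias* of a class of objectives is the infimum, over the class, of the supremum of (2.1) over $\mathcal M_\gamma$. We consider two main classes.

**Arbitrary penalties.** Fix an integer $L\ge0$ and let $\mu_l=\int y^l\,dP^*$. Let $B_\infty(\gamma)$ be the minimax bias of
$$J(Q)=D_f(Q,P^*)+\Psi(Q,F,\mu_1,\dots,\mu_L),\tag{2.2}$$
where $\Psi$ is any function with values in $(-\infty,\infty]$. With $L=2$, this includes HSY's squared-error and squared-hinge losses, with weights tuned in any way from $(F,\mu_1,\mu_2)$.

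**Rank penalties.** For a record censored at $c$, draw $\widehat Y_1,\dots,\widehat Y_k$ independently from $Q$, and let $N_c$ count the draws exceeding $c$. Let $B_k(\gamma)$ be the minimax bias of
$$J(Q)=D_f(Q,P^*)+\frac1{1-r}\int \mathbb E\,b_{N_c}\,F(dc),\tag{2.3}$$
where the real numbers $b_0,\dots,b_k$ may depend on $r$. Let $B_{k,H}(\gamma)$ be the minimax bias under the restriction $\max_jb_j-\min_jb_j\le H$. Clearly $B_\infty\le B_k\le B_{k,H}$.

Our lower bounds use censoring at time zero only to hold $r$ fixed in Lemma 2. If $C>0$ is required, all results remain true provided the $b_j$ do not depend on $r$.

## 3. Method

### 3.1 Error Polynomial

For $N\sim\mathrm{Bin}(k,s)$, define
$$\beta(s)=\mathbb E\,b_N,\qquad \omega(s)=1+s\beta'(s),\qquad g(s)=s(1-s)\omega(s).\tag{3.1}$$
The likelihood penalty $\beta(s)=-\log s$ would give $\omega=0$. A polynomial $\beta$ instead forces $\omega(0)=g'(0)=1$.

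Conversely, any polynomial $\omega$ of degree at most $k$ with $\omega(0)=1$ can be written as $\omega(s)=\mathbb E\,w_N$, with $w_0=1$. Since $s\beta'(s)=\sum_{j\ge1}j(b_j-b_{j-1})\Pr(N=j)$, it arises from
$$b_0=0,\qquad b_j=-\sum_{i=1}^j\frac{1-w_i}{i}.\tag{3.2}$$
For polynomials, $\|\cdot\|$ denotes the supremum norm on $[0,1]$.

### 3.2 Chebyshev Penalty

Put $n=k+2$ and $\vartheta=\pi/(2n)$, and let $T_n$ be the Chebyshev polynomial of degree $n$. Define
$$\tau_k=\frac{\tan\vartheta}{2n},\qquad g_k(s)=-\tau_kT_n\{(1-2s)\cos\vartheta\},\qquad \omega_k(s)=\frac{g_k(s)}{s(1-s)}.$$
Then $g_k(0)=g_k(1)=0$, $g_k'(0)=1$ and $\|g_k\|=\tau_k$. Thus $\omega_k$ defines a rank penalty through (3.2), which we call the *Chebyshev penalty*. For $k=1$, it equals $2\,\mathbb I(\widehat Y_1\le c)$ up to an additive constant.

We have $1/(2n^2)\le\tau_k\le1/n^2$. For $k=0,1,2,4,8$, the values of $\tau_k$ are approximately $0.250$, $0.096$, $0.052$, $0.022$ and $0.008$.

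## 4. Minimax Bias

Constants $K$, and those implicit in $\asymp$, depend only on $f$ and $L$. We begin with the type of loss in current use.

**Proposition 1.** *Consider the objectives $D_f(Q,P^*)+\mathbb E\,\ell_r(\widehat Y_1,\dots,\widehat Y_k,\widetilde Y,\delta)$, where $k$ is finite and $\ell_r$ is continuous on $[0,1]^{k+1}\times\{0,1\}$ for each $r$. Their minimax bias is*
$$\kappa(\gamma)=\frac{1-\sqrt{1-\gamma}}{1+\sqrt{1-\gamma}},$$
*and it is attained by $\ell_r=0$.*

Thus continuous losses leave a worst-case bias of at least $\gamma/4$. The next result gives the limit for arbitrary penalties.

**Theorem 1.** *Assume (F2), and let $0<\gamma<1$.*

*(a) $B_\infty(\gamma)=0$ if and only if $f=f_{\rm KL}$ on $(1-\gamma,\,1/(1-\gamma))$. Sufficiency does not require (F2).*

*(b) If $f'''(1)\ne-2$, and in particular if $f=f_{\rm JS}$, then $B_\infty(\gamma)\asymp\gamma^2$.*

The lower bounds use a two-parameter family with two censoring times and densities bounded away from zero and infinity.

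**Theorem 2.** *Let $k\ge0$ and $0<\gamma<1$.*

*(a) $|B_k(\gamma)-\gamma\tau_k|\le K\gamma^2$.*

*(b) For $f=f_{\rm KL}$,*
$$\frac{\gamma\tau_k}{1+2\gamma}\le B_k(\gamma)\le\frac{\gamma\tau_k}{(1-\gamma)^2}.$$

*The Chebyshev penalty satisfies both upper bounds.*

*(c) Assume (F2). Replace $b_{N_c}$ in (2.3) by any fixed bounded measurable function $b(\widehat Y_1,\dots,\widehat Y_k,c)$, not depending on $r$ or $\gamma$. Its worst-case bias is at least $\gamma\tau_k-o(\gamma)$ as $\gamma\to0$.*

**Theorem 3.** *Let $H\ge k\ge2$, $0<\gamma<1$ and $\lambda=\min(k,\log H)$. If (F2) holds and $f'''(1)\neq-2$, then*
$$B_{k,H}(\gamma)\asymp\frac{\gamma}{k\lambda}+\gamma^2.$$
*For $f=f_{\rm KL}$ and $\gamma\le1/2$, we have $B_{k,H}(\gamma)\asymp\gamma/(k\lambda)$.*

A range polynomial in $k$ therefore gives a first-order term $\gamma/(k\log k)$. Reducing that term to order $\gamma/k^2$ requires an exponential range.

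## 5. Application: Individualized Causal Effects

### 5.1 The Inferential Block

HSY generate both potential outcomes jointly, and their equation (2.6) targets the product of the two event-time laws. Take a randomized treatment and an uncensored control arm with uniform law $U$. Suppose the counterfactual block returns the independent coupling $U\otimes P^*$ exactly.

Their objective (3.11) is then, up to normalization, $D_{f_{\rm JS}}(Q,U\otimes P^*)+\Psi(Q,F,\mu_1,\mu_2)$, with $Q$ a law on $[0,1]^2$. The lower-bound proof of Theorem 1 applies unchanged, with each model density regarded as a function of the second coordinate. The worst-case distance from $U\otimes P$ is therefore at least $\gamma^2/K$. This holds for all supervised weights and for every replacement of the hinge term.

### 5.2 Natural Indirect Effects

Suppose the mediator laws are known and each profile is fitted separately. Let $\Delta$ be the total variation distance between the laws of $M_0(\mathbf x)$ and $M_1(\mathbf x)$. Since $Y\in[0,1]$, a bias of at most $\varepsilon$ in each profile changes each conditional mean by at most $\varepsilon$, and the indirect effect by at most $2\Delta\varepsilon$. The Chebyshev penalty thus gives error at most $2\Delta(\gamma\tau_k+K\gamma^2)$.

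Conversely, consider any rank penalty, a small $\gamma$ and a binary mediator. Give both mediator levels the event law of Lemma 2, with $\tau=\tau_k$. Censor one level as in that lemma and leave the other uncensored. The true indirect effect is zero. The laws $P_s$ in the lemma have mean $1/4+s/2$, so every limiting fitted effect has magnitude at least $\Delta(\gamma\tau_k-K\gamma^2)/2$.

## 6. Discussion

With a complete-case Jensen–Shannon discriminator, no penalty in (2.2) gives consistency throughout $\mathcal M_\gamma$. A convergence rate of the kind HSY request therefore needs further restrictions or a different objective. We have not seen the regularity conditions in their supplement, and make no claim about which models those conditions admit.

Our results concern population objectives and do not address sampling or optimization error. They do not cover Wasserstein discriminators, or methods that combine the two kinds of records as in Zhou et al. (2022). The constant in Theorem 1(b) is not determined. For general $k$-draw penalties, the bound with $\tau_k$ is proved only in the first-order form of Theorem 2(c).

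## Supplementary Material

Write $\mathcal B(u,v)=f(u)-f(v)-f'(v)(u-v)$. By strict convexity, for each $\epsilon>0$ and each compact set $V\subset(0,\infty)$ there is $A<\infty$ such that
$$|u-v|\le\epsilon+A\,\mathcal B(u,v)\qquad(u\ge0,\ v\in V).\tag{S.1}$$
An *$\eta$-minimizer* is a law $Q$ with $J(Q)\le\inf J+\eta$.

### S1. Proof of Proposition 1

Suppose $S(1/2)=s_0$, and $C=1/2$ with probability $\gamma$ and $C=\infty$ otherwise. Then
$$\sigma:=P^*(Y>1/2)=\frac{(1-\gamma)s_0}{1-\gamma s_0},\qquad s_0-\sigma=\frac{\gamma s_0(1-s_0)}{1-\gamma s_0}.\tag{S.2}$$
The last expression has maximum $\kappa(\gamma)$, at $s_0=1/(1+\sqrt{1-\gamma})$.

In any model, $p^*/p$ has $P$-mean one and lies in an interval $[(1-\gamma)a,a]$. By convexity, $\mathrm{TV}(P^*,P)$ is largest when this ratio takes only the endpoint values, which is the case (S.2). So $\ell_r=0$ has bias at most $\kappa(\gamma)$.

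For the lower bound, use this censoring law and the maximizing $s_0$. Let $P$ put mass at least $1-\eta$ on $I=(1/2-\eta,1/2+\eta)$. The rate $r=\gamma s_0$ does not depend on $\eta$. Suppose that, as $\eta\to0$, some $\eta$-minimizers satisfy $\mathrm{TV}(Q,P)\le\kappa'<\kappa(\gamma)$. Then $v=Q(I)/P^*(I)$ is bounded away from zero and is at most $1+o(1)$.

Let $Q'$ equal $Q$ off $I$ and $vP^*$ on $I$. Draws from $Q$ and $Q'$ can be coupled within $2\eta$, so their expected losses differ by $o(1)$. Hence
$$\int_I\mathcal B(q/p^*,v)\,dP^*=D_f(Q,P^*)-D_f(Q',P^*)=o(1).$$
By (S.1), $\mathrm{TV}(Q,Q')\to0$. The right half of $I$ thus has $Q$-mass at most $\sigma+o(1)$, and $P$-mass at least $s_0-\eta$. This contradicts $\kappa'<s_0-\sigma$. ∎

### S2. Proof of Theorem 1

Put $W=(1-\gamma,1/(1-\gamma))$ and $\psi(\rho)=-f'(1/\rho)$. Then $\psi'(1)=1$ and $\psi''(1)=-2-f'''(1)$. Moreover, $f=f_{\rm KL}$ on $W$ exactly when $\psi'\equiv1$ on $W$.

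**Step 1: sufficiency in (a).** Take $\Psi=-(1-r)^{-1}\int\log S_Q\,dF$. Since $p/p^*\in\overline W$, we have $f'(p/p^*)=1-G/(1-r)$. Also
$$\int\log(S/S_Q)\,dF\ge\int(S-S_Q)\,d\nu=\int G(q-p)\,dy.$$
The linear terms cancel, leaving $J(Q)-J(P)\ge\int\mathcal B(q/p^*,p/p^*)\,dP^*$. By (S.1), the bias is zero.

**Step 2: models that share a penalty.** Let $I_0,I_1,I_2$ be the successive thirds of $[0,1]$. Fix $a_1,a_2>0$. For $\theta=(S_1,S_2)$ with $1>S_1>S_2>0$, give these intervals the event probabilities
$$(\pi_0,\pi_1,\pi_2)=(1-S_1,\ S_1-S_2,\ S_2).$$
Let $C=i/3$ with probability $a_i/S_i$ for $i=1,2$, and $C=\infty$ otherwise. Then $F$ has atoms $a_1,a_2$ and $r=a_1+a_2$, whatever $\theta$ is.

On the three intervals, $G$ equals
$$G_0=1,\qquad G_1=1-a_1/S_1,\qquad G_2=G_1-a_2/S_2.$$
Put $\rho_j=G_j/(1-r)$ and $\pi_j^*=\rho_j\pi_j$, so that $\sum_j\pi_j^*=1$. Fix a point $\theta^\circ$ at which $G_2>1-\gamma$.

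The functions $\mathbb I_{I_0},\mathbb I_{I_1},\mathbb I_{I_2},y,\dots,y^L$ are linearly independent. Their span therefore contains functions $\chi_j$ with $\int_{I_i}\chi_j=\mathbb I(i=j)$ and $\int y^l\chi_j=0$ for $1\le l\le L$. Define
$$p^*_\theta=\sum_j\Big[3\pi_j^*(\theta^\circ)\mathbb I_{I_j}+\{\pi_j^*(\theta)-\pi_j^*(\theta^\circ)\}\chi_j\Big],\qquad p_\theta=p_\theta^*/\rho_j\ \text{ on }I_j.$$
On a small closed square $\Theta$ centered at $\theta^\circ$, these densities are bounded away from zero and define models in $\mathcal M_\gamma$. All these models share $F,\mu_1,\dots,\mu_L$. Hence they share one penalty $\Psi(Q)$.

**Step 3: eliminating the penalty.** Suppose the lower bias is at most $\varepsilon$ throughout $\Theta$, and let $V(\theta)=\inf_QJ_\theta(Q)$. For $q\ge0$, the map $x\mapsto xf(q/x)$ is convex with derivative $h(q/x)$, where $h(0)=f(0)$. For any $\eta$-minimizer $Q$ at $\theta$, it follows that
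$$V(\theta')-V(\theta)\le\eta+\int h(q/p^*_{\theta'})\,(p^*_{\theta'}-p^*_\theta)\,dy.$$

By (F2), $h$ is continuous at zero and grows at most linearly. So $|h(u)-h(v)|\le A|u-v|$ for all $u\ge0$ and all $v$ in a given compact subset of $(0,\infty)$. Apply this with $v=p_\theta/p^*_\theta$, choose $Q$ with $\mathrm{TV}(Q,P_\theta)\le\varepsilon+\eta$, and let $\eta\to0$. We obtain
$$V(\theta')-V(\theta)\le\sum_jh\{1/\rho_j(\theta)\}\{\pi_j^*(\theta')-\pi_j^*(\theta)\}+A'|\theta'-\theta|\,(\varepsilon+|\theta'-\theta|).$$
Here $A'$ depends only on $f$, on positive upper and lower bounds for $p_\theta^*$ and $\rho_j$, and on the Lipschitz constant of $\theta\mapsto p_\theta^*$ in supremum norm.

Sum this inequality over increasingly fine partitions of $\partial\Theta$, once in each direction. The left side telescopes to zero. If $\Theta$ has side $\ell$, then
$$\Big|\oint_{\partial\Theta}\sum_jh(1/\rho_j)\,d\pi_j^*\Big|\le4A'\ell\varepsilon.\tag{S.3}$$

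**Step 4: computing the integral.** We have
$$d\{\pi_j^*f(\pi_j/\pi_j^*)\}=h(1/\rho_j)\,d\pi_j^*-\psi(\rho_j)\,d\pi_j.$$
The integral in (S.3) therefore equals
$$\oint_{\partial\Theta}\{\psi(\rho_1)-\psi(\rho_0)\}\,dS_1+\{\psi(\rho_2)-\psi(\rho_1)\}\,dS_2.$$
Now $\rho_0$ is constant, $\rho_1$ does not involve $S_2$, and both $\rho_1$ and $\rho_2$ have derivative $a_1/\{(1-r)S_1^2\}\ge a_1$ in $S_1$. A continuous nonvanishing function on $\Theta$ has constant sign, so Green's theorem gives
$$\varepsilon\ge\frac{\ell a_1}{4A'}\inf_\Theta|\psi'(\rho_2)-\psi'(\rho_1)|.\tag{S.4}$$

**Step 5: choosing the parameters.** For necessity in (a), take $x\in W$ with $\psi'(x)\ne\psi'(1)$. At $\theta^\circ$ we may prescribe any positive probabilities $\pi_j$ and any $1>G_1>G_2>1-\gamma$. Recall that $1-r=\sum_jG_j\pi_j$.

- If $x<1$, take $G_2=x$, with $G_1$ and $\pi_1$ near one. Then $(\rho_1,\rho_2)$ is near $(1,x)$.
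- If $x>1$, take $G_2=1/x$, with $G_1$ and $\pi_2$ near one. Then $(\rho_1,\rho_2)$ is near $(x,1)$.

For small $\Theta$, the bound (S.4) is positive and does not depend on $\Psi$.

For (b), take $\theta^\circ=(2/3,1/3)$ and $a_1=a_2=\gamma/8$, so that $G_2(\theta^\circ)=1-9\gamma/16$. For all small $\gamma$, the same $\Theta$ and $A'$ can be used. Also $\rho_j=1+O(\gamma)$ and $\rho_1-\rho_2\ge\gamma/8$. Since $\psi''(1)\neq0$, (S.4) gives $\varepsilon\ge\gamma^2/K$. Larger $\gamma$ follow because $\mathcal M_\gamma$ increases with $\gamma$.

The upper bound in (b) follows by letting $k\to\infty$ in Theorem 2(a), whose proof does not use Theorem 1. ∎

### S3. Two Lemmas on Rank Penalties

Put $d(u)=f'(u)-1+1/u$. Then $d(u)=O\{(u-1)^2\}$ near one, and $d\equiv0$ for $f_{\rm KL}$. Both lemmas hold for $\gamma\le\gamma_0$, where $\gamma_0>0$ depends only on $f$. For $f_{\rm KL}$, they hold for all $\gamma<1$ with $K=0$.

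**Lemma 1.** *If $\|\omega\|\le1$, the bias of (2.3) is at most $\gamma\|g\|/(1-\gamma)^2+K\gamma^2$ throughout $\mathcal M_\gamma$.*

*Proof.* Conditioning on $C>0$ changes $J$ only by a constant, so assume $\nu(\{0\})=0$. Integrals against $\nu$ below are over $(0,1)$, which has mass at most $\gamma$.

*Approximate stationarity.* The objective is bounded below and, by Fatou's lemma, lower semicontinuous on the complete space of densities with the $L^1$ metric. By Ekeland's (1974) principle, every $\eta^2$-minimizer lies within $L^1$ distance $\eta$ of a law $Q$ satisfying
$$J(Q')\ge J(Q)-\eta\|q'-q\|_1\quad\text{for all }Q'.$$
It suffices to bound $\mathrm{TV}(Q,P)$ as $\eta\to0$. Put $u=q/p^*$ and
$$\varphi(y)=\frac1{1-r}\int_{c<y}\beta'(S_Q)S\,d\nu.$$
The first variation of $J$ is $f'(u)+\varphi$. Transferring a small mass out of a subset of $\{u>0\}$ into another set shows that, for some constant $\mu$,
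$$f'(u)+\varphi\ge\mu-\eta\ \text{ a.e.},\qquad f'(u)+\varphi\le\mu+\eta\ \text{ a.e. on }\{u>0\}.\tag{S.5}$$

*Preliminary bounds.* Since $\omega\le1$, we have $\beta'\le0$, so $\varphi$ is nonincreasing. Fix $c$. If $u\le1$ a.e. before $c$, then $S_Q(c)\ge P^*(Y>c)$. Otherwise (S.5) gives $f'(u)\ge-2\eta$ a.e. after $c$. As $P^*(Y>c)\ge(1-\gamma)S(c)$, both cases give
$$S_Q\ge\{1-o(1)\}(1-\gamma)S,\tag{S.6}$$
uniformly in $c$.

Since $|\beta'(s)|\le2/s$, it follows that $|\varphi|\le\{2+o(1)\}\gamma/(1-\gamma)^2$. Both $\{u\ge1\}$ and $\{u\le1\}$ have positive measure. For $\gamma\le\gamma_0$, (S.5) therefore gives $u=1+O(\gamma+\eta)$ a.e. For $f_{\rm KL}$, finiteness of $J(Q)$ gives $u>0$ a.e. In either case $q>0$ a.e., and
$$\zeta:=\eta+\|d(u)\|_\infty\le K\gamma^2+o(1).$$

*Cancellation.* Write $\omega$ for $\omega\{S_Q(c)\}$. Multiplying (S.5) by $1-r$ gives
$$\frac{Gp}{q}+\int_{c<y}\frac{(1-\omega)S}{S_Q}\,d\nu=\text{constant}+z(y),\qquad |z|\le\zeta.$$
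Subtract the identity $G(y)+\int_{c<y}d\nu=1$. Determine the constant by integrating against $Q$ and using $\int G(p-q)\,dy=\int(S_Q-S)\,d\nu$. The result is
$$G(p-q)=q\left[z-\mathbb E_Qz+\int_{c<y}\frac{S_Q-S}{S_Q}\,d\nu+\int\omega S\Big\{\frac{\mathbb I(c<y)}{S_Q}-1\Big\}d\nu\right].$$
Taking absolute values and integrating,
$$\int G|p-q|\,dy\le2\zeta+\int|S_Q-S|\,d\nu+2\int|\omega|S(1-S_Q)\,d\nu.$$
On the other hand, Fubini's theorem gives
$$\int G|p-q|\,dy=G(1)\|p-q\|_1+\int\!\!\int_0^c|p-q|\,dy\,\nu(dc)\ge(1-\gamma)\|p-q\|_1+\int|S_Q-S|\,d\nu.$$
The terms $\int|S_Q-S|\,d\nu$ cancel, leaving
$$(1-\gamma)\mathrm{TV}(Q,P)\le\zeta+\int|g(S_Q)|\frac S{S_Q}\,d\nu.$$
Apply (S.6) and let $\eta\to0$. ∎

Let $P_s$ be the law that is uniform on each half of $[0,1]$ and gives mass $s$ to the right half.

**Lemma 2.** *Suppose the rank penalty used at $r=\gamma$ satisfies $\|g'\|\le\|g\|/\tau$ for some $\tau>0$. There is a model in $\mathcal M_\gamma$, with event law $P_{s_0}$, in which every minimizing sequence has a subsequence converging in total variation to some $P_s$ with*
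$$|s-s_0|\ge\frac{\gamma\tau-K\gamma^2}{1+2\gamma}.$$

*Proof.* Since $g'(0)=1$, we have $\|g\|\ge\tau$. Let $s_0$ maximize $|g|$. As $g(0)=g(1)=0$, the derivative bound gives $\tau\le s_0\le1-\tau$.

Let $C=0$ with probability $\gamma(1-s_0)/(1-\gamma s_0)$. Given $C>0$, let $C=1/2$ with probability $\gamma$ and $C=\infty$ otherwise. Then $r=\gamma$ and $P^*=P_\sigma$, with $\sigma$ as in (S.2).

By Jensen's inequality, $P_s$ minimizes $J$ subject to $S_Q(1/2)=s$. Up to a constant, its value is the lower semicontinuous function
$$j(s)=\sigma f(u_+)+(1-\sigma)f(u_-)+\frac{\gamma s_0\beta(s)}{1-\gamma s_0},\qquad u_+=\frac s\sigma,\quad u_-=\frac{1-s}{1-\sigma}.$$
Along a subsequence of any minimizing sequence, $S_Q(1/2)$ tends to a minimizer $s$ of $j$, and the Jensen gaps vanish. Applying (S.1) on each half with positive limiting mass gives $Q\to P_s$.

Put $\varepsilon=|s-s_0|$. We may assume $\varepsilon<\gamma\tau$. Then $s$ is interior, and both $s/s_0$ and $(1-s)/(1-s_0)$ lie in $[1-\gamma,1+\gamma]$. For small $\gamma$, this gives $u_\pm=1+O(\gamma)$. The equation $j'(s)=0$ rearranges to
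$$\frac{s}{s_0}(s-s_0)+\gamma g(s)=-\frac{s^2(1-s)(1-\gamma s_0)}{s_0}\{d(u_+)-d(u_-)\}.$$
Thus $\gamma|g(s)|\le(1+\gamma)\varepsilon+K\gamma^2$. But $|g(s)|\ge\|g\|(1-\varepsilon/\tau)\ge\tau-\varepsilon$. Combining these inequalities proves the claim. ∎

### S4. Proof of Theorem 2

**Lower bounds in (a) and (b).** Schur (1919) proved that a real polynomial $R$ of degree at most $n$, with $n\ge2$ and $R(\pm1)=0$, satisfies
$$\max_{[-1,1]}|R'|\le n\cot\{\pi/(2n)\}\max_{[-1,1]}|R|.$$
With $n=k+2$, every $g$ in (3.1) therefore satisfies $\|g'\|\le\|g\|/\tau_k$. In particular, $\|g\|\ge\tau_k$. Apply Lemma 2.

**Upper bounds in (a) and (b).** By Lemma 1, it suffices to show $\|\omega_k\|\le1$. This is clear for $k=0$. For $k\ge1$, symmetry lets us write $(1-2s)\cos\vartheta=\cos x$ with $\vartheta<x\le\pi/2$. Then
$$|\omega_k(s)|=\frac{4\tau_k\cos^2\vartheta\,|\sin n(x-\vartheta)|}{\sin(x-\vartheta)\sin(x+\vartheta)}\le\frac{4n\tau_k\cos^2\vartheta}{\sin2\vartheta}=1.$$
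For $\gamma>\gamma_0$, part (a) holds after enlarging $K$.

**Part (c).** By (F1) and (F2), for $u\ge0$ and $|v|\le1/2$,
$$|uf'(u)-(u-1)|\le Kf(u),\qquad f\{u(1+v)\}\le K\{f(u)+v^2\}.$$
On bounded sets, these follow from Taylor's formula and $f(u)\asymp(u-1)^2$. For large $u$, use $u\le Kf(u)$ and $uf'(u)=f(u)-h(u)\le Kf(u)$. Differentiating $f\{u(1+v)\}$ in $v$ and integrating back now gives, uniformly,
$$f\{u(1+v)\}-f(u)=v(u-1)+v^2/2+O\{|v|f(u)+|v|^3\}.\tag{S.7}$$

Let $A(Q)=\mathbb E\,b(\widehat Y_1,\dots,\widehat Y_k,1/2)$, which is Lipschitz in total variation. The polynomial $\beta(s)=A(P_s)$ has degree at most $k$. Define $g$ by (3.1), and choose $s_0\in(0,1)$ with $|g(s_0)|\ge\tau_k$. Use the event law $P_{s_0}$ and the censoring law in (S.2). The penalty is then $\gamma s_0A(Q)/(1-\gamma s_0)$.

Suppose the lower bias is at most $a\gamma$ along a sequence $\gamma\to0$. Choose $\gamma^3$-minimizers with $\mathrm{TV}(Q,P_{s_0})\le a\gamma+\gamma^3$. Comparing $J(Q)$ with $J(P^*)$ gives $D_f(Q,P^*)=O(\gamma^2)$. Put $s=S_Q(1/2)$, and pass to a subsequence on which $(s-\sigma)/\gamma\to z$.

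For fixed $x\in\mathbb R$, rescale $Q$ on each half to obtain a law $Q_x$ with right mass $s+x\gamma$. The conditional laws of $Q$ on the two halves tend to uniform laws. Hence $A$, as a polynomial in the right mass, converges coefficientwise to $\beta$. Apply (S.7) with $v=x\gamma/s$ on the right half and $v=-x\gamma/(1-s)$ on the left. This gives
$$0\le\lim\frac{J(Q_x)-J(Q)}{\gamma^2}=\frac{xz+x^2/2}{s_0(1-s_0)}+xs_0\beta'(s_0).$$
Since $x$ is arbitrary, $z=-s_0^2(1-s_0)\beta'(s_0)$. By (S.2), $(s-s_0)/\gamma\to-g(s_0)$. Therefore $a\ge\tau_k$. ∎

### S5. Proof of Theorem 3

We use two classical facts about a polynomial $R$ of degree at most $m$ (Borwein and Erdélyi, 1995).

- Markov's inequality: on an interval of length $\ell$, $\max|R'|\le(2m^2/\ell)\max|R|$.
- Bernstein's growth bound: for complex $z$ and $w=2z-1$, $|R(z)|\le\|R\|(|w|+|w^2-1|^{1/2})^m$.

**Lower bound.** The polynomial $g=s(1-s)+s^2(1-s)\beta'$ is the expectation of a function of $n=k+2$ independent Bernoulli$(s)$ variables, bounded in absolute value by $H'=1+kH$. Repeated differentiation gives $\|g^{(i)}\|\le(2n)^iH'$.

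Put $m=\lceil\log(2n^2H')\rceil\le K\log H$, and first suppose $m\le n$. Any $s\in[0,1]$ is an endpoint of a subinterval of length $\ell=m/(2e^2n)$. On it, the Taylor polynomial of $g$ at $s$ of degree $m$ has error at most
$$\frac{H'(2n\ell)^{m+1}}{(m+1)!}\le H'e^{-m}\le\frac1{2n^2}\le\tau_k\le\|g\|.$$
Markov's inequality for that polynomial gives $|g'(s)|\le8e^2nm\|g\|$. If $m>n$, it gives $\|g'\|\le2n^2\|g\|$ directly.

In both cases $\|g'\|\le Kk\lambda\|g\|$, so Lemma 2 applies with $\tau=1/(Kk\lambda)$. This proves the lower bound for $f_{\rm KL}$. In the other case, the term $-K\gamma^2$ in Lemma 2 is absorbed using $B_{k,H}\ge B_\infty\ge\gamma^2/K$.

**Upper bound.** By Lemma 1, we need a penalty of range at most $H$ with $\|\omega\|\le1$ and $\|g\|\le K/(k\lambda)$. If $\lambda$ is below a large absolute constant, take $\omega(s)=(1-s)^k$. Then (3.2) has range $\sum_{i\le k}1/i\le H$, and $\|g\|\le1/k$.

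Otherwise put $m=\lfloor\lambda/6\rfloor\ge2$ and $l=\lfloor k/m\rfloor$. Define
$$R(x)=(1-x)^2\omega_{m-2}(x),\qquad \omega(s)=R(x)\ \text{ with }\ x=1-(1-s)^l.$$
Then $\omega$ has degree at most $k$, $\omega(0)=1$ and $\|\omega\|\le1$. Since $x/(1-x)\ge ls$,
$$|g(s)|\le s\,\tau_{m-2}\frac{1-x}{x}\le\frac1{m^2l}\le\frac2{mk}.$$

Write $R(x)=\sum_i\alpha_ix^i$. Bernstein's bound and Cauchy's estimate on the unit circle give $\sum_i|\alpha_i|\le(m+1)7^m\le14^m$. Form $m$ disjoint groups of $l$ draws, and let $Z_i$ indicate that group $i$ contains an exceedance. Then $\omega(s)=\mathbb E\sum_i\alpha_iZ_1\cdots Z_i$.

Conditioning on the total count $N$ shows that $|w_j|\le14^m$. The range of (3.2) is therefore at most $(1+14^m)(1+\log k)\le(1+H^{1/2})(1+\log H)$. This is at most $H$, because $\log H\ge\lambda$ is large.

Finally, for $\gamma>\gamma_0$, both sides of the first assertion are of constant order by Theorem 1. ∎

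## References

Borwein, P. and T. Erdélyi (1995). *Polynomials and Polynomial Inequalities*. Springer.

Borwein, P. and T. Erdélyi (1997). Markov- and Bernstein-type inequalities for polynomials with restricted coefficients. *Ramanujan Journal 1*, 309–323.

Chapfuwa, P., C. Tao, C. Li, C. Page, B. Goldstein, L. Carin, and R. Henao (2018). Adversarial time-to-event modeling. In *ICML*, pp. 735–744.

Dawid, A. P. and M. Musio (2014). Theory and applications of proper scoring rules. *Metron 72*, 169–183.

Ekeland, I. (1974). On the variational principle. *Journal of Mathematical Analysis and Applications 47*, 324–353.

Huan, C., X. Song, and H. Yuan (in press). Conditional generative adversarial network for individualized causal mediation analysis with survival outcome. *Statistica Sinica*. doi:10.5705/ss.202024.0188.

Jonkers, J., G. Van Wallendael, L. Duchateau, and S. Van Hoecke (2026). Proper scoring rules for right-censored survival data. arXiv:2606.06393.

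Kim, S., R. Wang, and W. Lu (2025). Self-consistent equation-guided neural networks for censored time-to-event data. arXiv:2503.09097.

Kimpara, D., R. Frongillo, and B. Waggoner (2023). Proper losses for discrete generative models. In *ICML*, pp. 17015–17040.

Mohri, M., J. Schneider, and Y. Zhong (2026). Generalized distributional alignment games for unbiased answer-level fine-tuning. arXiv:2605.02435.

Nowozin, S., B. Cseke, and R. Tomioka (2016). f-GAN: Training generative neural samplers using variational divergence minimization. In *NeurIPS 29*.

Pathak, R., T. Koley, S. Basak, D. Bandyopadhyay, and T. Chakraborty (2026). EnSurv: Deep generative survival modeling with application to kidney graft outcomes. arXiv:2611.32127.

Rindt, D., R. Hu, D. Steinsaltz, and D. Sejdinovic (2022). Survival regression with proper scoring rules and monotonic neural networks. In *AISTATS*, pp. 1190–1205.

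Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics 16*, 191–200.

Schur, I. (1919). Über das Maximum des absoluten Betrages eines Polynoms in einem gegebenen Intervall. *Mathematische Zeitschrift 4*, 271–287.

Wu, Y. and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory 62*, 3702–3720.

Zhou, X., W. Su, C. Liu, Y. Jiao, X. Zhao, and J. Huang (2022). Deep generative survival analysis: Nonparametric estimation of conditional survival function. arXiv:2205.09633.
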